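# Sharp Minimax Quantiles for Sparse Gaussian Predictive Density Estimation under Kullback–Leibler and Rényi Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We predict a future vector $Y\sim N(\theta,rI)$ from $X\sim N(\theta,I)$, where $r>0$ is fixed and $\theta\in\mathbb R^n$ has at most $s$ non-zero coordinates. The minimax Kullback–Leibler risk is known to be asymptotic to $(1+r)^{-1}s\log(n/s)$ as $s/n\to0$. We determine the minimax $(1-\delta)$-quantile of the Rényi loss up to an error $O(s\sqrt{\log(en/s)})$, for every $\delta\le1/2$ and every order $\alpha\in[\alpha_0,\infty]$, with $\alpha_0>0$ fixed. As $s/n\to0$ this gives the exact constant, uniformly in $\alpha$ and $\delta$. One rank-based density, which does not depend on $s$, $\alpha$ or $\delta$, attains it. The known risk formula follows, as do the minimax constants for Rényi risk and the logarithmic asymptotics of the $\alpha$-divergence risk for $1<\alpha<\infty$. Under Kullback–Leibler loss, no Bayes predictive density attains the minimax quantile asymptotically when $s/n\to0$ and $\log(1/\delta)$ is at least a fixed positive multiple of $s\log(n/s)$.

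## 1 Introduction and main result

A predictive density is usually computed from one data set, and its loss is therefore random. We study the upper tail of that loss in the following model.

**Predictive Gaussian sequence model.**
$$X\sim N(\theta,I_n),\qquad Y\sim N(\theta,rI_n),\qquad \theta\in\Theta(n,s)=\{\theta\in\mathbb R^n:\|\theta\|_0\le s\}.$$
The past $X$ and the future $Y$ are independent given $\theta$, and $r\in(0,\infty)$ is known and fixed.

The main theorem of Mukherjee (2013, Theorem 4.1.2) states that the minimax Kullback–Leibler (KL) risk satisfies
$$R(n,s,r)\sim(1+r)^{-1}s\log(n/s)\qquad\text{as }s\to\infty,\ s/n\to0,\tag{1.1}$$
and that a threshold density attains it. Mukherjee & Johnstone (2015) also covered bounded $s$. Later work showed that Bayes predictive densities attain (1.1). Mukherjee & Johnstone (2022) and Gangopadhyay & Mukherjee (2021) used discrete priors, and Zhai & Ročková (2026) used the horseshoe prior. Ročková (2023) obtained the minimax rate with unknown $s$. All of these results concern the expectation of the KL loss.

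Prediction under $\alpha$-divergences has been studied for unconstrained means (Ghosh, Mergel & Datta 2008; Maruyama & Strawderman 2012). Mukherjee (2013, Section 1.3.1) suggested, without proof, that the sparse phenomena persist for the unbounded $\alpha$-divergences.

A separate literature replaces expected loss by quantiles. Ma, Verchand & Samworth (2024) determine minimax quantiles up to constant factors in many estimation problems; see also El Hanchi, Maddison & Erdogdu (2024). Audibert (2007) showed in aggregation that a mixture rule can be optimal in expectation and sub-optimal in deviation. Van der Hoeven, Zhivotovskiy & Cesa-Bianchi (2023) give high-probability upper bounds for density estimation under logarithmic loss. We know of no sharp quantile or Rényi result for sparse prediction.

### 1.1 Our contributions

We replace the constant $(1+r)^{-1}$ in (1.1) by an explicit function of the confidence level and the Rényi order, with matching upper and lower bounds. The formula (1.1) is the consequence for the mean of the loss of order one.

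The extension needs a new procedure. We prove that the threshold density of Mukherjee (2013) and all Bayes predictive densities are sub-optimal at sufficiently high confidence. The optimal density constructed here weights each coordinate by its rank and spreads its mass with a very heavy-tailed kernel.

### 1.2 Description of the main results

#### Notation and preliminaries

Let $\phi_r$ be the $N(0,r)$ density, $p_\theta$ the density of $Y$, $P_\theta$ the law of $X$, and $|\cdot|$ the Euclidean norm. The Rényi divergence is
$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.$$
Here $D_1$ is the KL divergence and $D_\infty=\log\operatorname{ess\,sup}(p/q)$. The loss of a predictive density $\hat p$ is $\ell_\alpha(\theta,\hat p)=D_\alpha(p_\theta\|\hat p(\cdot|X))$. The **minimax quantile** is
$$Q_\alpha(\delta)=\inf_{\hat p}\ \sup_{\theta\in\Theta(n,s)}\ \inf\{t\ge0:P_\theta(\ell_\alpha(\theta,\hat p)>t)\le\delta\}.$$
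Throughout,
$$L=\log(en/s),\qquad\Lambda=sL,\qquad\tau=\frac{\log(1/\delta)}{\Lambda},\qquad z_\delta=\Phi^{-1}(1-\delta),\qquad v=\frac r{1+r}.$$
Put $r_\alpha=r/\min(\alpha,1)$ and $\sigma_\alpha=r(1-1/\alpha)_+$. Define the **profile**
$$c_\alpha(\tau)=\max_{u,x\ge0,\ u^2+x^2\le1}\Big\{u^2-\frac{(\sqrt{r_\alpha}\,u-x-\sqrt\tau)_+^2}{\sigma_\alpha}\Big\}.\tag{1.2}$$
When $\alpha\le1$ we have $\sigma_\alpha=0$, and the penalty is read as the constraint $\sqrt{r_\alpha}\,u\le x+\sqrt\tau$. In that case
$$c_\alpha(\tau)=\Big(\frac{\sqrt{r_\alpha\tau}+\sqrt{1+r_\alpha-\tau}}{1+r_\alpha}\Big)^2\qquad\text{for }\tau\le r_\alpha.\tag{1.3}$$
For every order, $c_\alpha(\tau)=1$ when $\tau\ge r_\alpha$.

We fix $\alpha_0\in(0,1/2]$. The letter $C$ denotes constants that depend only on $r$ and $\alpha_0$, unless stated otherwise.

#### The rank-weighted density

Let $R_i$ be the rank of $|X_i|$ in decreasing order, with ties broken by index. For $k\in\mathcal K=\{1,2,4,\dots\}\cap[1,n]$ and a scale $\omega\ge1$, set
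$$w_{k,i}=\frac{k}{2\log(en/k)\max(R_i,k)},\qquad h(t)=\frac1{2(e+|t|)\log^2(e+|t|)},\qquad h_\omega(t)=\frac{h(t/\omega)}\omega.$$
The function $h$ integrates to one, and $w_{k,i}\le1/2$. With weights $\gamma_k\propto1/k$ summing to one, define
$$\hat p_\omega(y|X)=\sum_{k\in\mathcal K}\gamma_k\prod_{i=1}^n\big\{(1-w_{k,i})\phi_r(y_i)+w_{k,i}h_\omega(y_i-X_i)\big\}.\tag{1.4}$$
It can be evaluated in $O(n\log n)$ operations. The density $\hat p_1$ depends on none of $s$, $\alpha$ and $\delta$.

#### Results

The following is our main result.

**Theorem 1.1.** *Let $1\le s\le n$ and $0<\delta\le1/2$.*

**a.** *For every $\alpha\in[\alpha_0,\infty]$,*
$$\Big|Q_\alpha(\delta)-\Lambda c_\alpha(\tau)-\frac s2\log(1+\tau)\Big|\le Cs\sqrt L.$$

**b.** *For every $\theta\in\Theta(n,s)$, with $P_\theta$-probability at least $1-\delta$, simultaneously for all $\alpha\in[\alpha_0,\infty]$,*
$$\ell_\alpha(\theta,\hat p_1)\le\Lambda c_\alpha(\tau)+\frac s2\log(1+\tau)+2s\log\log(e+\tau)+Cs\sqrt L.$$

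We have $c_\alpha\ge(1+r/\alpha_0)^{-1}$ by Lemma 2.1. Hence, as $s/n\to0$, the worst-case quantile of $\hat p_1$ is $(1+o(1))Q_\alpha(\delta)$, uniformly over $\alpha\ge\alpha_0$ and $\delta\le1/2$.

Next we turn to risks. For $\beta\ge0$ let
$$R_{\alpha,\beta}=\inf_{\hat p}\sup_{\theta\in\Theta(n,s)}\frac1\beta\log\mathbb E_\theta e^{\beta\ell_\alpha(\theta,\hat p)},$$
where $\beta=0$ stands for the expected loss. Let $A_{\alpha,\beta}$ be the positive root of
$$\sigma A^2+(1+r_\alpha-\sigma)A=1,\qquad\sigma=\sigma_\alpha+\beta.\tag{1.5}$$

**Theorem 1.2.** *For $1\le s\le n$, $\alpha\in[\alpha_0,\infty]$ and $\beta\ge0$,*
$$|R_{\alpha,\beta}-A_{\alpha,\beta}\Lambda|\le Cs\sqrt L,$$
*where $C$ may also depend on $\beta$. The upper bound is attained by $\hat p_1$.*

Some cases are listed below. The first row with $\alpha=1$ is (1.1).

| Criterion | $A_{\alpha,\beta}$ |
|---|---|
| $\alpha\le1,\ \beta=0$ | $\alpha/(\alpha+r)$ |
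| $1<\alpha<\infty,\ \beta=0$ | $2\alpha\big/\big(\alpha+r+\sqrt{(\alpha+r)^2+4r\alpha(\alpha-1)}\big)$ |
| $\alpha=\infty,\ \beta=0$ | $2/(1+\sqrt{1+4r})$ |
| $1<\alpha<\infty,\ \beta=\alpha-1$ | $\alpha/(\alpha+r)$ |

The last row concerns the unbounded $\alpha$-divergences. It says that, for fixed $\alpha\in(1,\infty)$ and $s/n\to0$,
$$\log\ \inf_{\hat p}\sup_{\theta\in\Theta(n,s)}\mathbb E_\theta\int p_\theta^\alpha\,\hat p^{\,1-\alpha}\ \sim\ \frac{\alpha(\alpha-1)}{\alpha+r}\,s\log(n/s).$$

Our last result concerns Bayes rules. By a prior we mean a measure $\pi$ on $\mathbb R^n$ with $0<\int e^{-|x-\mu|^2/2}\pi(d\mu)<\infty$ for all $x$. It may be improper, and it may depend on $n,s,r$ and $\delta$. Let $Q^B(\delta)$ be defined as $Q_1(\delta)$, with the infimum restricted to the Bayes predictive densities $\hat p_\pi(y|x)=\int p_\mu(y)\,\pi(d\mu|x)$.

**Theorem 1.3.**

**a.** *For all $1\le s\le n$ and $\delta\le1/2$, we have $Q^B(\delta)\ge z_\delta^2/\{2(1+r)\}$.*

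**b.** *Suppose that $s/n\to0$ and $\tau\to\tau_*\in(0,\infty)$, and let $\bar\tau=\min\{\tau_*,r(1+r)\}$. Then*
$$\liminf\frac{Q^B(\delta)}\Lambda\ \ge\ \frac{(1+\sqrt{v\bar\tau})^2}{1+r}\ >\ c_1(\tau_*).$$

*Consequently, as $s/n\to0$, we have $\liminf Q^B(\delta)/Q_1(\delta)>1$ whenever $\liminf\tau>0$. The ratio tends to infinity if $\tau\to\infty$.*

#### New phenomena

The cost of confidence saturates. The profile rises from the risk constant at $\tau=0$ to the value $1$ at $\tau=r_\alpha$. Beyond that point the minimax quantile grows only like $(s/2)\log\log(1/\delta)$, whereas the quantile of a Bayes rule grows at least linearly in $\log(1/\delta)$. Thus Bayes rules, which form a complete class for KL risk (Brown, George & Xu 2008), fail in the tail.

For example, take $r=1$ and $\tau=1$. In units of $s\log(n/s)$, the minimax KL risk is asymptotically $1/2$, the minimax quantile is $1$, and the quantile of every Bayes rule is at least $1.45$.

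### 1.3 Organization of the paper

Section 2 outlines the argument and collects tools. Sections 3 and 4 prove the lower and upper bounds of Theorem 1.1. Section 5 proves Theorem 1.2, and Section 6 proves Theorem 1.3.

## 2 Proof overview

The following informal picture explains (1.2). Measure amplitudes in units of $\sqrt{2L}$. With probability about $e^{-\tau\Lambda}$, $s$ signals of size $a$ are observed at size $x=a-\sqrt\tau$. About $e^{\Lambda(1-x^2)}$ supports then look as plausible as the true one. For $\alpha\le1$, hedging over these supports costs $\Lambda(1-x^2)$, and ignoring the signals costs $\Lambda a^2/r_\alpha$. The profile is the largest possible value of the smaller cost. For $\alpha>1$ the loss also reacts to atypical future observations, and this produces the penalty term.

### 2.1 Divergences and Gaussian shifts

We use these standard properties of $D_\alpha$ (van Erven & Harremoës 2014). It is non-negative, non-decreasing in $\alpha$ and additive over products. For finite $\alpha$, $D_\alpha(p_\theta\|p_{\theta'})=\alpha|\theta-\theta'|^2/(2r)$. If $q\ge\gamma q'$, then
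$$D_\alpha(p\|q)\le D_\alpha(p\|q')+\log(1/\gamma).\tag{2.1}$$
For $1<\alpha\le\infty$ we also have
$$D_\alpha(p_\theta\|q)\ge D_1(p_{\theta'}\|q)-\frac{|\theta-\theta'|^2}{2\sigma_\alpha}.\tag{2.2}$$
Indeed, $D_1(p_{\theta'}\|q)=D_1(p_{\theta'}\|p_\theta)+\int p_{\theta'}\log(p_\theta/q)$. By Jensen's inequality the last integral is at most $D_\alpha(p_\theta\|q)+D_1(p_{\theta'}\|p_\theta)/(\alpha-1)$.

The Neyman–Pearson lemma gives, for every event $E$,
$$P_\theta(E)\ge\Phi\big(\Phi^{-1}(P_\xi(E))-|\theta-\xi|\big).\tag{2.3}$$
Gaussian shift inequalities were used for high-probability lower bounds by Lecué & Mendelson (2013). Finally, for $\delta\le1/2$,
$$\big(\sqrt{2\tau\Lambda}-2\big)_+\le z_\delta\le\sqrt{2\tau\Lambda},\tag{2.4}$$
because $e^{-(t+2)^2/2}\le\phi_1(t+1)\le\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$.

### 2.2 Properties of the profile

**Lemma 2.1.** *For $\alpha\in(0,\infty]$ the following hold.*

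1. *$(1+r_\alpha)^{-1}\le c_\alpha(\tau)\le1$, and $c_\alpha(\tau)=1$ for $\tau\ge r_\alpha$. Formula (1.3) holds for $\alpha\le1$.*
2. *$0\le c_\alpha(\tau')-c_\alpha(\tau)\le2(\sqrt{\tau'}-\sqrt\tau)$ for $\tau'\ge\tau\ge0$.*
3. *$c_\alpha(0)=A_{\alpha,0}$, and $\max_{\tau\ge0}\{c_\alpha(\tau)-\tau/\beta\}=A_{\alpha,\beta}$ for $\beta>0$.*

*Proof.* For (1), use the points of the unit circle with $x=\sqrt{r_\alpha}\,u$ and with $x=0$. For (1.3), solve $\sqrt{r_\alpha}\,u-\sqrt{1-u^2}=\sqrt\tau$, whose left side increases in $u$.

For (2), monotonicity is clear. Put $d=\sqrt{\tau'}-\sqrt\tau$ and let $(u,x)$ be optimal for $\tau'$. If $x+d>1$, then $c_\alpha(\tau')\le1-x^2\le2d$. Otherwise take $\tilde x=x+d$ and $\tilde u^2=\min(u^2,1-\tilde x^2)\ge u^2-2d$. The penalty of $(\tilde u,\tilde x)$ at $\tau$ is at most that of $(u,x)$ at $\tau'$.

For (3), note that
$$\min_{t\ge0}\{(d-t)_+^2/\sigma_\alpha+t^2/\beta\}=d_+^2/(\sigma_\alpha+\beta).$$
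So both quantities equal the maximum of $u^2-(\sqrt{r_\alpha}\,u-x)_+^2/\sigma$ over the quarter disc. The case $\sigma=0$ is (1.3). If $\sigma>0$, we may drop the positive part, since $x$ can be lowered to $\sqrt{r_\alpha}\,u$ when it is larger.

The resulting quadratic form has trace $1-(1+r_\alpha)/\sigma$, determinant $-1/\sigma$ and a positive off-diagonal entry. Its top eigenvector therefore lies in the positive quadrant, and its top eigenvalue is the positive root of (1.5). ∎

## 3 Minimax lower bound

### 3.1 Block priors with displaced data

We modify the independent-blocks prior of Mukherjee & Johnstone (2015) so that the past and the future have different means. Choose disjoint blocks $B_1,\dots,B_s$ of coordinates, each of size $m=\lfloor n/s\rfloor\ge e^{L-2}$.

For $a,x\ge0$ and an integer $K\ge1$, the experiment $\mathcal E(a,x,K)$ is defined as follows. Draw $J_i$ uniformly from $B_i$ and $N_i$ uniformly from $\{0,\dots,K-1\}$, all independently. With $e_j$ the standard basis vectors, put
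$$\theta=\sum_{i=1}^s(a+\sqrt r\,N_i)e_{J_i},\qquad\xi=x\sum_{i=1}^se_{J_i}.$$
Then draw $X\sim N(\xi,I)$. The loss is still evaluated at $\theta$.

**Lemma 3.1.** *Let $0<\alpha<1$, $M_\alpha=1+\sqrt{2\pi/\alpha}$ and*
$$T=\min\Big\{\frac{\alpha a^2}{2r},\ \log(mK)-\frac{x^2}2\Big\}.$$
*In $\mathcal E(a,x,K)$, every predictive density satisfies*
$$\mathbb E\big(sT-\ell_\alpha(\theta,\hat p)\big)_+\le s\Big\{x+\frac{\log(2^{1+1/\alpha}M_\alpha)}{1-\alpha}\Big\}.$$

*Proof.* Write $\bar\alpha=1-\alpha$, $p=1/\alpha$, $a_k=a+k\sqrt r$ and $H=x\sum_i(X_{J_i}-x)_+$. Then $\mathbb EH\le sx$. Define
$$\lambda(z)=e^{xz-x^2/2-\bar\alpha x(z-x)_+},\qquad V_j=\lambda(X_j)\,\frac1K\sum_{k=0}^{K-1}\Big(\frac{\phi_r(y_j-a_k)}{\phi_r(y_j)}\Big)^\alpha,\qquad S_i=\frac1m\sum_{j\in B_i}V_j.$$
Let $\mathbb E_0$ denote expectation under $X\sim N(0,I)$ and, independently, $y\sim p_0$. We change the law of $X$ to $P_0$, average over $(J_i,N_i)$, and apply Hölder's inequality as in Gallager (1965):
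$$\mathbb Ee^{-\bar\alpha(\ell_\alpha+H)}=\iint p_0(y)^\alpha\prod_{i=1}^sS_i\ \hat p(y|X)^{\bar\alpha}\,dy\,dP_0\ \le\ (\mathbb E_0S_1^p)^{s\alpha}.\tag{3.1}$$

We next bound two moments of $V_j$. Since $\lambda(z)\le e^{xz-x^2/2}$, we have $\mathbb E_0\lambda\le1$. Dropping the positive part gives $\lambda(z)^p\le e^{xz+p(1/2-\alpha)x^2}$, so that $\mathbb E_0\lambda^p\le e^{(p-1)x^2/2}$.

Both $\sum_{k\in\mathbb Z}\phi_1(y-k)^\alpha$ and $\int\phi_1^\alpha$ are at most $M_\alpha$. After rescaling $y$ by $\sqrt r$, this gives
$$\int\Big\{\sum_{k<K}\phi_r(y-a_k)^\alpha\Big\}^pdy\le KM_\alpha^p.$$
Therefore
$$\mathbb E_0V_j\le e^{-\alpha\bar\alpha a^2/(2r)},\qquad\mathbb E_0V_j^p\le M_\alpha^pK^{1-p}e^{(p-1)x^2/2}.$$

We combine these by the inequality of Rosenthal (1970), whose short proof we include. For $U=\sum_{j\in B_1}V_j$, we have $U^{p-1}\le2^{p-1}\{V_j^{p-1}+(U-V_j)^{p-1}\}$. By independence,
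$$\mathbb E_0U^p=\sum_j\mathbb E_0V_jU^{p-1}\le2^p\max\big\{m\mathbb E_0V_j^p,\ m\mathbb E_0V_j\,(\mathbb E_0U^p)^{1-1/p}\big\}.$$
Since $\bar\alpha=(p-1)\alpha$, it follows that
$$\mathbb E_0S_1^p\le2^{p^2}\max\{m^{1-p}\mathbb E_0V_j^p,\ (\mathbb E_0V_j)^p\}\le2^{p^2}M_\alpha^pe^{-(p-1)T}.$$

By (3.1), $\mathbb Ee^{\bar\alpha(sT-\ell_\alpha-H)}\le(2^pM_\alpha)^s$. Jensen's inequality now gives
$$\bar\alpha\,\mathbb E(sT-\ell_\alpha-H)_+\le\log\{1+(2^pM_\alpha)^s\}\le s\log(2^{p+1}M_\alpha).$$
Adding $\mathbb EH\le sx$ completes the proof. ∎

**Lemma 3.2.** *For $\alpha\in[\alpha_0,\infty]$ and $\tau'\ge0$, there are $a,x\ge0$ with $0\le a-x\le\sqrt{2L\tau'}$ such that, in $\mathcal E(a,x,1)$, every $\hat p$ satisfies*
$$\mathbb E\big(\Lambda c_\alpha(\tau')-\ell_\alpha(\theta,\hat p)\big)_+\le Cs\sqrt L.$$

*Proof.* Let $(u,x_0)$ attain $c_\alpha(\tau')$, and set
$$a'=\sqrt{2Lr_\alpha}\,u,\qquad a=\min\{a',\sqrt{2L}(x_0+\sqrt{\tau'})\},\qquad x=\min\{a,\sqrt{2L}\,x_0\}.$$
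Then $0\le a-x\le\sqrt{2L\tau'}$. Let $\theta'=a'\sum_ie_{J_i}$.

Apply Lemma 3.1 to $\mathcal E(a',x,1)$ with the order $\alpha'=\min(\alpha,1)\{1-1/(2\sqrt L)\}$. Here $\alpha'\ge\alpha_0/2$, $(1-\alpha')^{-1}\le2\sqrt L$ and $x\le\sqrt{2L}$. Moreover
$$\frac{\alpha'a'^2}{2r}\ge Lu^2-\frac{\sqrt L}2,\qquad\log m-\frac{x^2}2\ge L(1-x_0^2)-2\ge Lu^2-2.$$
By monotonicity in the order,
$$\mathbb E\big(\Lambda u^2-\ell_{\min(\alpha,1)}(\theta',\hat p)\big)_+\le Cs\sqrt L.$$
If $\alpha\le1$, then $\theta=\theta'$ and $u^2=c_\alpha(\tau')$, so we are done. If $\alpha>1$, use (2.2) together with
$$|\theta-\theta'|^2=2\Lambda(\sqrt{r_\alpha}\,u-x_0-\sqrt{\tau'})_+^2.\qquad∎$$

### 3.2 Proof of the lower bound in Theorem 1.1

Fix $\hat p$. Suppose that a block experiment has $|\theta-\xi|\le z_\delta$ always, and that $\mathbb E(t-\ell_\alpha)_+\le\Delta$ with $\Delta>0$. By Markov's inequality, some realization of $(\theta,\xi)$ has $P_\xi(\ell_\alpha(\theta,\hat p)\ge t-4\Delta)\ge3/4$. By (2.3),
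$$P_\theta\big(\ell_\alpha(\theta,\hat p)\ge t-4\Delta\big)>\Phi(-z_\delta)=\delta.\tag{3.2}$$
So the quantile at this $\theta\in\Theta(n,s)$ is at least $t-4\Delta$. We apply this to two experiments.

First, use Lemma 3.2 with $\tau'=z_\delta^2/(2\Lambda)$. By (2.4) and Lemma 2.1(2), $\Lambda c_\alpha(\tau')\ge\Lambda c_\alpha(\tau)-3\sqrt\Lambda$. Hence some $\theta\in\Theta(n,s)$ satisfies
$$P_\theta\big(\ell_\alpha(\theta,\hat p)\ge\Lambda c_\alpha(\tau)-Cs\sqrt L\big)>\delta.\tag{3.3}$$
This proves the lower bound when $\tau\le\tau_1$, for any constant $\tau_1=\tau_1(r,\alpha_0)$.

Second, choose $\tau_1\ge24$ so large that $\alpha_0\tau/(8r)\ge1+\frac12\log(1+\tau)$ for $\tau\ge\tau_1$. For such $\tau$, take
$$x=0,\qquad a=\frac{z_\delta}{2\sqrt s},\qquad K=\lceil a/\sqrt r\,\rceil.$$
All amplitudes lie in $[a,2a]$, so $|\theta-\xi|\le z_\delta$. By (2.4), $z_\delta^2\ge\tau\Lambda$, that is, $a^2\ge\tau L/4$. Thus
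$$\frac{\alpha_0a^2}{2r}\ge L+\frac12\log(1+\tau),\qquad\log(mK)\ge L+\frac12\log(1+\tau)-C.$$
Lemma 3.1 at order $\alpha_0$, the inequality $\ell_\alpha\ge\ell_{\alpha_0}$ and (3.2) give
$$Q_\alpha(\delta)\ge\Lambda+\frac s2\log(1+\tau)-Cs.$$
Since $c_\alpha\le1$, the proof is complete. ∎

## 4 Minimax upper bound

### 4.1 The univariate loss

Write $h=(2e)^{-1}e^{-g}$, where
$$g(t)=\log(1+|t|/e)+2\log\log(e+|t|).$$
On $[0,\infty)$ the even function $g$ is increasing and concave, with $g(0)=0$ and $g'(0+)=3/e$. It is therefore subadditive, and $g(t)\le2|t|$.

For $\mu\in\mathbb R$ and $W\ge0$, define
$$G_\alpha(\mu,W)=\begin{cases}\min\{\mu^2/(2r_\alpha),\,W\},&\alpha\le1,\\[3pt]\displaystyle\sup_{y\in\mathbb R}\Big[\min\Big\{\frac{y^2}{2r},W\Big\}-\frac{(y-\mu)^2}{2\sigma_\alpha}\Big],&\alpha>1.\end{cases}$$
Then $G_\alpha\le W$, and $G_\alpha$ is non-decreasing and 1-Lipschitz in $W$.

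**Lemma 4.1.** *Let $q(y)=(1-w)\phi_r(y)+wh_\omega(y-x)$, with $w=e^{-W}\le1/2$ and $\omega\ge1$. For all $\mu,x\in\mathbb R$, $\alpha\in(0,\infty]$ and $\varepsilon\in(0,1/2]$,*
$$D_\alpha\big(\phi_r(\cdot-\mu)\,\|\,q\big)\le G_\alpha(\mu,W)+\log\omega+g\Big(\frac{x-\mu}\omega\Big)+2\varepsilon W+\frac C\varepsilon.$$

*Proof.* Put $y=\mu+\sqrt r\,u$. By subadditivity,
$$g\Big(\frac{y-x}\omega\Big)\le g\Big(\frac{x-\mu}\omega\Big)+2\sqrt r\,|u|\le g\Big(\frac{x-\mu}\omega\Big)+\frac{\varepsilon u^2}2+\frac{2r}\varepsilon.$$
Bounding $q$ below by each of its two components gives
$$\log\frac{\phi_r(y-\mu)}{q(y)}\le E+f(u),\qquad f(u)=\min\Big\{\frac{y^2}{2r}-\frac{u^2}2,\ W-\frac{(1-\varepsilon)u^2}2\Big\},$$
where $E=\log\omega+g((x-\mu)/\omega)+C/\varepsilon$ and $C\ge1$.

If $\alpha\le1$, then $D_\alpha\le D_\infty\le E+W$. Also $D_\alpha\le\alpha\mu^2/(2r)+\log2$ by (2.1). The claim follows.

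Let $\alpha>1$. The first entry of the minimum is affine in $u$, so $f$ is concave. Let $u_*$ maximize $f(u)-u^2/\{2(\alpha-1)\}$; for $\alpha=\infty$ the second term is absent. For finite $\alpha$, concavity gives
$$(\alpha-1)f(u)\le(\alpha-1)f(u_*)+u_*(u-u_*).$$
Exponentiate this and integrate against the standard normal law. We get
$$D_\alpha\le E+f(u_*)-\frac{u_*^2}{2(\alpha-1)},$$
a bound that is immediate for $\alpha=\infty$.

Since $f(u_*)\ge f(0)\ge0$, we have $(1-\varepsilon)u_*^2/2\le W$, and so $\varepsilon u_*^2/2\le2\varepsilon W$. With $y_*=\mu+\sqrt r\,u_*$ it follows that
$$f(u_*)-\frac{u_*^2}{2(\alpha-1)}\le\min\Big\{\frac{y_*^2}{2r},W\Big\}-\frac{(y_*-\mu)^2}{2\sigma_\alpha}+2\varepsilon W\le G_\alpha(\mu,W)+2\varepsilon W.\qquad∎$$

### 4.2 The multivariate loss

Fix $\theta\in\Theta(n,s)$ and a set $S$ of exactly $s$ coordinates that contains its support. Put
$$Z=X-\theta,\qquad V_i=(L-X_i^2/2)_+.$$
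The next lemma is deterministic. It shows that signals of unequal sizes are no harder than signals of equal size.

**Lemma 4.2.** *If $|Z_S|\le\sqrt{2\Lambda\tau'}$, then $\sum_{i\in S}G_\alpha(\theta_i,V_i)\le\Lambda c_\alpha(\tau')$ for every $\alpha$.*

*Proof.* Only the coordinates in $T=\{i\in S:X_i^2<2L\}$ can contribute positive terms. Let $a=|\theta_T|/\sqrt{2\Lambda}$ and $x=|X_T|/\sqrt{2\Lambda}$. Then
$$x\le1,\qquad a\le x+\sqrt{\tau'},\qquad\sum_{i\in T}V_i\le\Lambda(1-x^2).$$

If $\alpha\le1$, the sum is at most $\Lambda u^2$, where $u^2=\min(a^2/r_\alpha,1-x^2)$. The pair $(u,x)$ is feasible in (1.2).

If $\alpha>1$, take any $y\in\mathbb R^T$. Put $\bar y=|y|/\sqrt{2\Lambda}$ and $u^2=\min(\bar y^2/r,1-x^2)$. By the triangle inequality,
$$\sum_{i\in T}\Big[\min\Big\{\frac{y_i^2}{2r},V_i\Big\}-\frac{(y_i-\theta_i)^2}{2\sigma_\alpha}\Big]\le\Lambda\Big\{u^2-\frac{(\bar y-a)^2}{\sigma_\alpha}\Big\}.$$
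Since $\bar y-a\ge\sqrt r\,u-x-\sqrt{\tau'}$, the right side is at most $\Lambda c_\alpha(\tau')$. Take the supremum over $y$. ∎

**Lemma 4.3.** *With probability at least $1-\delta$, we have $|Z_S|\le\sqrt{2\tau\Lambda}+3\sqrt s$ and*
$$R_i\le s\,e^{V_i}\{3+\log(4L)+\tau L\}\qquad\text{for all }i\in S.$$

*Proof.* By Gaussian concentration, $|Z_S|\le\sqrt s+\sqrt{2\log(2/\delta)}$ with probability at least $1-\delta/2$. This implies the first bound.

For integers $0\le l\le L$, let $n_l=\#\{j\notin S:Z_j^2\ge2l\}$. Since $P(Z_j^2\ge2l)\le e^{-l}$, we have $\mathbb Ee^{n_l}\le\exp(2ne^{-l})$. There are at most $2L$ values of $l$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$n_l\le2ne^{-l}+\log(4L/\delta)\qquad\text{for all }l.$$
For $i\in S$, take $l=\lfloor\min(X_i^2/2,L)\rfloor$. Then $R_i\le s+n_l$ and $ne^{-l}=se^{L-1-l}\le se^{V_i}$. Finally, $\log(1/\delta)=s\tau L$. ∎

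### 4.3 Proof of the upper bounds in Theorem 1.1

We work on the event of Lemma 4.3, which does not depend on $\alpha$.

Let $k$ be the element of $\mathcal K$ in $(s/2,s]$. Since $\gamma_k\ge1/(2k)$, inequality (2.1) lets us replace the mixture (1.4) by its $k$-th product, at a cost of at most $\log(2s)\le s$. The loss of this product is the sum of its coordinate losses.

*Coordinates outside $S$.* Each has loss at most $-\log(1-w_{k,i})\le2w_{k,i}$. The ranks are a permutation of $1,\dots,n$, so
$$\sum_{i=1}^n2w_{k,i}=\frac k{\log(en/k)}\Big(1+\sum_{j=k+1}^n\frac1j\Big)\le k\le s.$$
This bound holds for every $X$, so large noise coordinates cannot inflate it.

*Coordinates in $S$.* Put $W_i=\log(1/w_{k,i})$. As $\log(en/k)\le2L$,
$$W_i\le\log(8L)+\log\max(R_i/s,1)\le L+\log(8L)\le4L.\tag{4.1}$$
Apply Lemma 4.1 with $\varepsilon=1/(2\sqrt L)$. By concavity and monotonicity of $g$,
$$\sum_{i\in S}g(Z_i/\omega)\le s\,g\big(|Z_S|/(\omega\sqrt s)\big).$$
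We obtain
$$\ell_\alpha(\theta,\hat p_\omega)\le\sum_{i\in S}G_\alpha(\theta_i,W_i)+s\log\omega+s\,g\Big(\frac{\sqrt{2\tau L}+3}\omega\Big)+Cs\sqrt L.\tag{4.2}$$

We claim that the first sum is at most $\Lambda c_\alpha(\tau)+Cs\sqrt L$.

* If $\tau>r/\alpha_0$, then $c_\alpha(\tau)=1$, and the claim follows from $G_\alpha\le W$ and (4.1).
* If $\tau\le r/\alpha_0$, then Lemma 4.3 and (4.1) give $W_i\le V_i+C\sqrt L$. Use the Lipschitz property of $G_\alpha$, then Lemma 4.2 with $\sqrt{\tau'}=\sqrt\tau+3/\sqrt{2L}$, and then Lemma 2.1(2).

For part (a), choose $\omega=\sqrt{1+\tau}$. The $g$-term in (4.2) is then at most $s\,g(\sqrt{2L}+3)\le Cs\sqrt L$.

For part (b), choose $\omega=1$. Since $e+3+\sqrt{2\tau L}\le8\sqrt{L(1+\tau)}$,
$$g(\sqrt{2\tau L}+3)\le\tfrac12\log(1+\tau)+2\log\log(e+\tau)+C\sqrt L.$$
This completes the proof of Theorem 1.1. ∎

## 5 Minimax risk and exponential moments

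**Proof of Theorem 1.2.** Constants in this proof may depend on $\beta$.

*Lower bound.* For $\beta=0$, use Lemma 3.2 with $\tau'=0$. Then $\xi=\theta$, so the block experiment is an ordinary prior on $\Theta(n,s)$. Its Bayes risk is at least $\Lambda c_\alpha(0)-Cs\sqrt L$.

For $\beta>0$, let $\tau^\circ$ maximize $c_\alpha(\tau)-\tau/\beta$, and take $\delta=\min(1/2,e^{-\tau^\circ\Lambda})$. Then $\tau\ge\tau^\circ$ and $\delta\ge e^{-\tau^\circ\Lambda}/2$. By (3.3), some $\theta$ has
$$\frac1\beta\log\mathbb E_\theta e^{\beta\ell_\alpha}\ge\Lambda\Big\{c_\alpha(\tau^\circ)-\frac{\tau^\circ}\beta\Big\}-Cs\sqrt L.$$
Lemma 2.1(3) identifies the constant in both cases.

*Upper bound.* We have $\frac12\log(1+\tau)+2\log\log(e+\tau)\le3\sqrt\tau$. Hence Theorem 1.1(b) shows that $\ell_\alpha(\theta,\hat p_1)$ is stochastically dominated by $\psi(\zeta)$, where $\zeta$ is standard exponential and
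$$\psi(t)=\Lambda c_\alpha(t/\Lambda)+3s\sqrt{t/\Lambda}+Cs\sqrt L.$$
The range $t<\log2$ is absorbed into $C$ by Lemma 2.1(2). The same lemma gives $\mathbb E\psi(\zeta)\le\Lambda c_\alpha(0)+Cs\sqrt L$, which settles $\beta=0$.

For $\beta>0$, choose $\tau_2$ so that $\beta(1+3\sqrt\tau)\le\tau/2$ for $\tau\ge\tau_2$. Split the integral at $t=\tau_2\Lambda$ and use Lemma 2.1(3):
$$\int_0^\infty e^{\beta\psi(t)-t}dt\le e^{Cs\sqrt L}\big(\tau_2\Lambda\,e^{\beta A_{\alpha,\beta}\Lambda}+2\big).$$
Since $\log\Lambda\le2s\sqrt L$, the result follows. ∎

## 6 Further insights: sub-optimality of Bayes densities

### 6.1 A two-point argument

**Proof of Theorem 1.3(a).** Define
$$\Psi(x)=\log\int e^{\langle\mu,x\rangle-|\mu|^2/2}\pi(d\mu),\qquad\Psi_*(z)=\log\int e^{\langle\mu,z\rangle-|\mu|^2/(2v)}\pi(d\mu).$$
The function $\Psi_*$ is convex and at most $\Psi(0)+r|z|^2/2$, so it is integrable against Gaussian laws. As in George, Liang & Xu (2006),
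$$\hat p_\pi(y|x)=p_0(y)\exp\{\Psi_*(x+y/r)-\Psi(x)\}.$$
The KL loss at $\theta$ when $X=x$ is therefore
$$\ell(\theta,x)=\frac{|\theta|^2}{2r}+\Psi(x)-\mathbb E\,\Psi_*\Big(x+\frac\theta r+\frac{Z'}{\sqrt r}\Big),\qquad Z'\sim N(0,I).$$
Suppose that $\xi+\theta/r=\theta'+\theta'/r$. Then $\ell(\theta,\xi+z)$ and $\ell(\theta',\theta'+z)$ have the same last term. Since the second loss is non-negative,
$$\ell(\theta,\xi+z)\ge\frac{|\theta|^2-|\theta'|^2}{2r}+\Psi(\xi+z)-\Psi(\theta'+z)\qquad\text{for every }z.\tag{6.1}$$

Let $0<t<z_\delta$, $d=t/(1+r)$ and $Z\sim N(0,I)$. Put $\Delta=\Psi(de_1+Z)-\Psi(Z)$. At least one of the following cases occurs.

* $P(\Delta\ge d^2/2)\ge1/2$. Take $(\xi,\theta',\theta)=(de_1,\,0,\,-rde_1)$.
* $P(\Delta\le d^2/2)\ge1/2$. Take $(\xi,\theta',\theta)=(0,\,de_1,\,(1+r)de_1)$.

In either case $\theta\in\Theta(n,1)$ and $|\theta-\xi|=t$. By (6.1), the loss at $\theta$ is at least
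$$\frac{(1+r)d^2}2=\frac{t^2}{2(1+r)}$$
with $P_\xi$-probability at least $1/2$. By (2.3), the same event has $P_\theta$-probability at least $\Phi(-t)>\delta$. Let $t\uparrow z_\delta$. ∎

The threshold density of Mukherjee (2013) obeys the same lower bound. It is a product that predicts with $N(X_1,1+r)$ in the first coordinate when $X_1$ exceeds a fixed threshold. Its KL loss is then at least $(X_1-\theta_1)^2/\{2(1+r)\}$, and we may take $\theta_1$ above the threshold.

### 6.2 The path of experiments

The next lemma is a form of the known relation between KL loss and integrated squared error (Brown, George & Xu 2008; Verdú 2010). We include a proof because we need it for an arbitrary mixing measure.

**Lemma 6.1.** *Let $\Pi$ be a probability measure on $\mathbb R^n$, and let*
$$F_t(z)=\int e^{\langle\mu,z\rangle-t|\mu|^2/2}\,\Pi(d\mu),\qquad\mu_t=\nabla\log F_t.$$
*Let $U_t-t\theta$ be a standard Brownian motion in $\mathbb R^n$. Then*
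$$D_1\Big(p_\theta\,\Big\|\int p_\mu\,\Pi(d\mu)\Big)\ge\frac12\int_0^{1/r}\mathbb E|\mu_t(U_t)-\theta|^2\,dt.$$

*Proof.* For $t>0$, the quantity
$$\kappa(t)=\mathbb E\{\langle\theta,U_t\rangle-t|\theta|^2/2-\log F_t(U_t)\}$$
is the KL divergence from the law of $U_t$ to its $\Pi$-mixture. So $\kappa\ge0$, and $\kappa(1/r)$ is the left side of the claim.

Choose $M$ with $\Pi(|\mu|\le M)\ge1/2$. Jensen's inequality under the tilted measure, whose mean is $\mu_t(z)$, gives
$$e^{t|\mu_t(z)-z/t|^2/2}\le\Big\{\int e^{-t|\mu-z/t|^2/2}\,\Pi(d\mu)\Big\}^{-1}\le2e^{t(M+|z|/t)^2/2}.$$
Thus $\mu_t$ grows at most linearly in $z$, uniformly for $t\in[t_0,1/r]$, for each $t_0>0$.

The function $F$ solves the backward heat equation, so $(\partial_t+\frac12\nabla^2)\log F_t=-|\mu_t|^2/2$. Itô's formula gives
$$\kappa(1/r)-\kappa(t_0)=\frac12\int_{t_0}^{1/r}\mathbb E|\mu_t(U_t)-\theta|^2\,dt.$$
Drop $\kappa(t_0)\ge0$ and let $t_0\downarrow0$. ∎

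**Proof of Theorem 1.3(b).** Fix $\varepsilon\in(0,1)$ and put $\rho=(1-\varepsilon)\sqrt{2L}$. Consider $\mathcal E(a,x,1)$ with
$$a=\rho(\sqrt v+v\sqrt{\bar\tau}),\qquad x=\rho\big(\sqrt v-(1-v)\sqrt{\bar\tau}\big).$$
Then $0\le x\le\rho$, $a-x=\rho\sqrt{\bar\tau}$ and $x+a/r=\rho/\sqrt v$.

*Step 1: the signal stays hidden along the path.* Apply Lemma 6.1 with $\Pi=\pi(\cdot|X)$ and an independent Brownian motion. By the form of the posterior, $\mu_t(U_t)$ is a function of $X+U_t$ alone. Given $J=(J_i)$,
$$\frac{X+U_t}{\sqrt{1+t}}\sim N\Big(\nu_t\sum_ie_{J_i},\,I\Big),\qquad\nu_t=\frac{x+at}{\sqrt{1+t}}.$$
The function $\nu_t^2$ is convex in $t$, with $\nu_0\le\rho$ and $\nu_{1/r}=\rho$. Hence $0\le\nu_t\le\rho$ on $[0,1/r]$.

Consider an observation of this form with amplitude $\nu\in[0,\rho]$. Except with probability $\Phi(-\varepsilon\sqrt{L/2})$, the likelihood ratio of the true location $J_i$ against pure noise in its block is at most $\exp\{(1-\varepsilon/2)^2L\}$. Changing measure to pure noise shows that any guess of $J_i$ is correct with probability at most
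$$\eta=\Phi(-\varepsilon\sqrt{L/2})+m^{-1}\exp\{(1-\varepsilon/2)^2L\},$$
and $\eta\to0$ as $L\to\infty$.

Let $(\pi_j)$ be the posterior probabilities of $J_i$ under the block prior. The Bayes risk for squared error in this block is
$$a^2\Big(1-\mathbb E\sum_j\pi_j^2\Big)\ge a^2\big(1-\mathbb E\max_j\pi_j\big)\ge a^2(1-\eta).$$
So every estimator of $\theta$ based on $X+U_t$ has mean squared error at least $sa^2(1-\eta)$.

*Step 2: from the mean to a probability.* Let $\tilde\mu_t$ be the projection of $\mu_t(U_t)$ onto the centered ball of radius $|\theta|=a\sqrt s$. Put
$$\tilde\ell=\frac12\int_0^{1/r}\mathbb E\big[\,|\tilde\mu_t-\theta|^2\,\big|\,J,X\big]\,dt,\qquad H=\frac{sa^2}{2r}=(1-\varepsilon)^2\Lambda\,\frac{(1+\sqrt{v\bar\tau})^2}{1+r}.$$
Projection does not increase the distance to $\theta$, so Lemma 6.1 gives $\tilde\ell\le\ell_1(\theta,\hat p_\pi)$. Also $\tilde\ell\le4H$, and Step 1 gives $\mathbb E\tilde\ell\ge(1-\eta)H$. For large $L$, therefore,
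$$P\{\tilde\ell\ge(1-\varepsilon)H\}\ge(\varepsilon-\eta)/4\ge\varepsilon/8.$$
Some realization of $(\theta,\xi)$ then satisfies $P_\xi\{\ell_1(\theta,\hat p_\pi)\ge(1-\varepsilon)H\}\ge\varepsilon/8$.

We have $|\theta-\xi|=(1-\varepsilon)\sqrt{2\Lambda\bar\tau}$, so (2.4) shows that $z_\delta-|\theta-\xi|\to\infty$. By (2.3), the event above eventually has $P_\theta$-probability greater than $\delta$. None of these estimates depends on $\pi$. Letting $\varepsilon\downarrow0$ proves the first inequality.

*Step 3: strictness.* If $\tau_*\ge r(1+r)$, the bound equals $1+r>1\ge c_1(\tau_*)$. Otherwise, let $(u,x_0)$ attain $c_1(\tau_*)$. The constraint in (1.2) and the Cauchy–Schwarz inequality give
$$\sqrt r\,u\le(1-v)\sqrt r\,u+vx_0+v\sqrt{\tau_*}\le\sqrt v+v\sqrt{\tau_*}.$$
Equality in the second step requires $x_0=\sqrt r\,u$, and then the first step is strict because $\tau_*>0$. Hence
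$$c_1(\tau_*)=u^2<\frac{(\sqrt v+v\sqrt{\tau_*})^2}r=\frac{(1+\sqrt{v\tau_*})^2}{1+r}.$$

For the final assertions, pass to subsequences. If $\tau\to\tau_*\in(0,\infty)$, Theorem 1.1 gives $Q_1(\delta)/\Lambda\to c_1(\tau_*)$. If $\tau\to\infty$, it gives $Q_1(\delta)=o(\tau\Lambda)$, while part (a) and (2.4) give $Q^B(\delta)\ge(1-o(1))\tau\Lambda/(1+r)$. ∎

## Discussion

The two ingredients of (1.4) control different deviations. The rank weights have a deterministic total, which protects the loss against large noise coordinates. The heavy-tailed kernel makes a displaced signal cost only the logarithm of its displacement. Both ideas have analogues in coding: weights inversely proportional to rank appear in the theory of guessing (Arikan 1996), and $h$ is a continuous counterpart of the universal integer codes of Elias (1975).

The results have limits. We keep $r$ fixed and $\alpha$ bounded away from zero, and we do not claim that the remainder $O(s\sqrt L)$ is sharp. Theorem 1.3 gives only a lower bound for Bayes rules. We also do not treat $\delta>1/2$, or the bounded $\alpha$-divergence risks with $\alpha<1$, which involve the lower tail of the Rényi loss.
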